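# Truncation by rank and the cost of asymptotic normality in importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating the terms of an importance sampling average at $n^{1/2}$ gives an estimator that is asymptotically normal, about its own mean, whenever the terms are independent, identically distributed, integrable and non-constant. With heavy tails, however, its mean squared error can exceed that of the best non-random threshold by a power of $n$. We remove this power by letting the threshold for each term depend on its rank. For any $k_n$ with $k_n/(\log n)^2\to\infty$, the new estimator has a Gaussian limit under the same assumptions and has mean squared error $O(k_nr_n)$. Here $r_n$ is the risk of the best non-random threshold, with the biases from the two tails added in absolute value. No knowledge of the tails is needed. Conversely, no estimator computed from the weighted sample has both properties in every problem unless $k_n/(\log n)^2\to\infty$. We also prove a Berry–Esseen bound that needs only a first moment, and extend the Gaussian limit to self-normalized weights.

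Key Words: Monte Carlo; Heavy tails; Central limit theorem; Adaptive estimation.

## 1 Introduction

Importance sampling approximates $H=\int h(x)f(x)\,dx$, for a target density $f$, using independent draws $X_1,\dots,X_n$ from a proposal density $g$. With $w_i=f(X_i)/g(X_i)$ and $Y_i=h(X_i)w_i$, the standard estimate is $H_n=n^{-1}\sum_iY_i$. Write $Y$ for a generic term. We call $(f,g,h)$ a *problem* if $hf=0$ wherever $g=0$, $E|Y|<\infty$, and $Y$ is not almost surely constant.

An *estimator* is a sequence of possibly randomized functions $\check H_n$ of the weighted sample $\{(h(X_i),w_i)\}$. It is *universally Gaussian* if, for every problem, there are constants $\mu_n$ and $s_n>0$ such that $(\check H_n-\mu_n)/s_n\Rightarrow N(0,1)$.

Let $[y]_\tau=(y\wedge\tau)\vee(-\tau)$. Ionides (2008) studied the truncated estimators

$$H_n'=\frac1n\sum_{i=1}^nh(X_i)(w_i\wedge\tau_n),\qquad H_n''=\frac1n\sum_{i=1}^n[Y_i]_{\tau_n}.$$

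His Theorem 1 shows that $H_n''$ is universally Gaussian if $\tau_n\to\infty$ and $\tau_n=O(n^{1/2})$, and gives the same limit for $H_n'$ when $h$ is bounded. To measure what this guarantee costs, we use the oracle risk

$$r_n=\inf_{0\le\tau<\infty}\Big\{\big(E(|Y|-\tau)^+\big)^2+n^{-1}\mathrm{Var}([Y]_\tau)\Big\}.$$

For $h\ge0$, this is the mean squared error (MSE) of $H_n''$ optimized over the threshold. If also $P(Y>y)\asymp y^{-1-\alpha}$ with $0<\alpha<1$, then $r_n\asymp n^{-2\alpha/(1+\alpha)}$. Any threshold $\tau_n=O(n^{1/2})$ has squared bias of order at least $n^{-\alpha}$, which is larger by a power of $n$.

We introduce *ranked truncation*, which keeps the universal Gaussian limit and avoids this polynomial loss. Given $a>0$ and $0\le\epsilon\le1$, and a nonnegative vector $z$ with ordered entries $z_{(1)}\ge\dots\ge z_{(m)}$, put

$$\tau(x)=ae^{\epsilon\sqrt x},\qquad S(z)=\sum_{j=1}^m z_{(j)}\wedge\tau(j-1).$$

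The estimator treats positive and negative terms separately:

$$\hat H_n=\frac1n\big\{S(Y_1^+,\dots,Y_n^+)-S(Y_1^-,\dots,Y_n^-)\big\}.\tag{1}$$

Taking $\epsilon=0$ gives $H_n''$. Our standard tuning is

$$a=n^{1/2},\qquad \epsilon=1\wedge\frac{\log n}{\sqrt{k_n}},\qquad\text{where }\frac{k_n}{(\log n)^2}\to\infty.\tag{2}$$

For large $n$, a term that ranks behind $j$ others of its sign is then truncated at $n^{1/2+\sqrt{j/k_n}}$.

Earlier Gaussian limits at higher thresholds use information about the distribution. Theorem 2 of Ionides (2008) assumes a power tail and restricts the threshold in terms of its exponent. Ma and Wang (2020) find the limit laws of trimmed inverse probability weighting under regular variation. Hahn and Kuelbs (1988) obtain normality for arbitrary distributions, with trimming levels chosen to suit the distribution. Trimming or winsorizing a prescribed number of extremes needs no such information, but can give non-Gaussian limits (Stigler, 1973; Csörgő et al., 1988; Griffin, 1988).

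Other work concentrates on accuracy. Orenstein (2022) selects a threshold by Lepski's method, and Vehtari et al. (2024) smooth the largest weights with a fitted Pareto tail. Dang et al. (2023) and Block and Shetty (2026) give sharp orders of error assuming only a first moment, without a limit distribution. Oliveira et al. (2025) show that trimmed means have optimal rates under low moments, but their Gaussian approximations assume finite variance. To our knowledge, the accuracy compatible with a universal Gaussian limit has not been determined before.

Section 2 gives the basic identity behind (1) and shows consistency. Section 3 proves that the MSE under (2) is $O(k_nr_n)$, and Section 4 gives the Gaussian limit. Section 5 contains the main result: the condition on $k_n$ in (2) is necessary as well as sufficient, among all estimators. Section 6 gives a toy example and Section 7 discusses limitations. Most proofs, and the extension to self-normalized weights, are in the appendices. Throughout, $C$ denotes an absolute constant whose value may change.

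## 2 Consistency of ranked truncation

Let $N(t)=\#\{i:z_i>t\}$, so that

$$S(z)=\int_0^\infty\sum_{j=0}^{N(t)-1}I\{t<\tau(j)\}\,dt.$$

Since $N$ is nonincreasing, the set $\{t\ge0:t<\tau(N(t))\}$ is an interval starting at zero. Its right endpoint is

$$T(z)=a\vee\max_{1\le j\le m}\{z_{(j)}\wedge\tau(j)\}.$$

Appending an entry $y\ge0$ raises $N(t)$ by one exactly when $t<y$. Hence $S(z,y)-S(z)=y\wedge T(z)$.

Write $T_\pm=T(Y_1^\pm,\dots,Y_n^\pm)$, and write $T_\pm^{(i)}$ for the same quantities with $Y_i$ left out. Then

$$n\hat H_n=\big(Y_i\wedge T_+^{(i)}\big)\vee\big(-T_-^{(i)}\big)+S_i,\tag{3}$$

where $S_i$ does not depend on $Y_i$. Each term thus enters through an ordinary truncation, at a level of at least $a$ determined by the other terms.

All thresholds in (1) are at least $a$, so

$$E|\hat H_n-H_n|\le E(|Y|-a)^+.\tag{4}$$

Thus $\hat H_n\to H$ in mean whenever $a\to\infty$. Under (2) it also converges in mean square, because Theorem 1 below gives variance $O(r_n)$, and $r_n\to0$.

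## 3 Rates of convergence

The following bound compares $\hat H_n$ with any non-random modification $U$ of the terms, such as $[Y]_\tau$ or $h(X)(w(X)\wedge\tau)$.

**Theorem 1.** *Let $n\ge2$, $0<\epsilon\le1$ and $a\ge4E|Y|$. For any $U=u(X)$ with finite variance, put $b=E|Y-U|$ and $V=\mathrm{Var}(U)/n$. Then*

$$|E\hat H_n-H|\le2b+C\epsilon^{-1}V^{1/2}\log n,\qquad \mathrm{Var}(\hat H_n)\le C\big(b^2+V+a^2/n^2\big).\tag{5}$$

*Under (2), in every problem, $\hat H_n$ has variance $O(r_n)$ and MSE $O(k_nr_n)$. If also $P(|Y|>y)=O(y^{-1-\alpha})$ for some $0<\alpha<1$, the MSE is $O\big((k_n/n)^{2\alpha/(1+\alpha)}\big)$.*

The variance bound in (5) is proved in Appendix A. For the bias, let $J$ be the set of indices whose terms are altered in (1). If $j\ge1$ terms of one sign are altered, then $\tau(j-1)<\sum_i|Y_i|$, so

$$j\le1+\epsilon^{-2}\log^2\Big(e+\sum_i|Y_i|/a\Big).$$

The function $\log^2(e+x)$ is concave on $[0,\infty)$, so Jensen's inequality gives $E|J|\le C\epsilon^{-2}\log^2n$.

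Since $|H|\le a$, an altered term changes by at most

$$|Y_i|-a\le|Y_i-H|\le|Y_i-U_i|+b+|U_i-EU|.$$

Summing over $J$ and applying the Cauchy–Schwarz inequality,

$$nE|\hat H_n-H_n|\le2nb+\{E|J|\cdot n\mathrm{Var}(U)\}^{1/2}.$$

This proves the bias bound.

For the asymptotic statements, note that $E|Y-H|\le2b+(nV)^{1/2}$ for every $U$. Hence $nr_n\ge(E|Y-H|)^2/9>0$, and $a^2/n^2=1/n=O(r_n)$. Optimizing (5) over $U=[Y]_\tau$ gives the orders $r_n$ and $k_nr_n$. Under the tail condition, $b=O(\tau^{-\alpha})$ and $nV=O(\tau^{1-\alpha})$ uniformly in $\tau>0$, and we take $\tau=(n/k_n)^{1/(1+\alpha)}$.

When $h\ge0$ and $a=\tau_n=n^{1/2}$, we have $H_n''\le\hat H_n\le H_n$. Ranking then never increases the absolute bias. By the variance bound, the MSE under (2) is never of larger order than that of $H_n''$.

## 4 Asymptotic normality

Let $\Phi$ be the standard normal distribution function, and let $\hat\sigma_n^2$ be the empirical variance of the values $(Y_i\wedge T_+)\vee(-T_-)$. The next result is proved in Appendix A.

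**Theorem 2.** *The following hold in every problem.*

*(a) Let $n\ge2$, $0\le\epsilon\le1$, $a\ge4E|Y|$ and $v=\mathrm{Var}([Y]_a)$. Then*

$$\sup_x\left|P\left[\frac{\hat H_n-E\hat H_n}{\mathrm{Var}(\hat H_n)^{1/2}}\le x\right]-\Phi(x)\right|\le C\left(\epsilon+\frac a{\sqrt{nv}}\right).$$

*(b) If $a\to\infty$, $a=O(n^{1/2})$ and $\epsilon\to0$, the left side above tends to zero, and $\hat\sigma_n^2/\{n\mathrm{Var}(\hat H_n)\}\to1$ in probability. In particular, $\hat H_n$ is universally Gaussian under (2).*

*(c) Under (2), if $\mathrm{Var}(Y)<\infty$, then $nE(\hat H_n-H_n)^2\to0$.*

With $\epsilon=0$, part (b) contains the theorem of Ionides (2008) for $H_n''$. Part (c) says that nothing is lost to first order when standard importance sampling has finite variance. The choice $a=\epsilon n^{1/2}$, when it is at least $4E|Y|$, turns the bound in (a) into $C\epsilon(1+v^{-1/2})$, however heavy the tails.

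For $h\ge0$ we have $E\hat H_n\le H$. Under the conditions of (b), $\hat H_n-x\hat\sigma_n/\sqrt n$ is therefore a lower confidence bound for $H$ with asymptotic level at least $\Phi(x)$.

## 5 The cost of a Gaussian limit

The factor $k_n$ in Theorem 1 cannot be improved by any universally Gaussian estimator.

**Theorem 3.** *For any sequence $k_n\ge1$ and any $0<\alpha<1$, the following are equivalent.*

*(i) $k_n/(\log n)^2\to\infty$.*

*(ii) Some universally Gaussian estimator has error $O_P\big((k_nr_n)^{1/2}\big)$ in every problem.*

*(iii) Some universally Gaussian estimator has error $O_P(n^{-1/2})$ in every problem with $Y$ bounded, and error $O_P\big((k_n/n)^{\alpha/(1+\alpha)}\big)$ in every problem with $P(|Y|>y)=O(y^{-1-\alpha})$.*

*When (i) holds, $\hat H_n$ with tuning (2) attains all these rates in root mean square, for all $\alpha\in(0,1)$ at once.*

Sufficiency follows from Theorems 1 and 2, and necessity is proved in Appendix B. The constants in (ii) and (iii), and the speed of convergence to normality, may depend arbitrarily on the problem.

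The logarithm comes from asking for normality and universality together. If normality is dropped, $H_n$ itself satisfies $E|H_n-H|\le2b+V^{1/2}$ for every $U$, so its error is $O_P(r_n^{1/2})$. If universality is dropped, and the weight density has a power tail of known exponent with $h$ bounded, Theorem 2 of Ionides (2008) allows an arbitrarily slowly growing loss.

Appendix B also shows that our thresholds have to use the data, and have to use $h$.

**Theorem 4.** *(a) If $\tau_n$ is non-random and $\tau_nn^{-1/2}$ is unbounded, there is a problem with $h$ an indicator in which neither $H_n'$ nor $H_n''$ has a Gaussian limit.*

*(b) Let $\check H_n=n^{-1}\sum_ih(X_i)w_i'$, where the weights $w_i'\in[0,w_i]$ are computed from $w_1,\dots,w_n$ alone, and let $0<\delta<1/6$. There is a problem with $h$ an indicator in which $\check H_n$ either has no Gaussian limit or has error that is not $O_P(n^\delta r_n^{1/2})$.*

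## 6 A toy example

Following Ionides (2008, Section 6), let $h=1$ and let $f$ and $g$ be centered normal densities, here with variances $1$ and $1/4$. Then $P(Y>y)\asymp y^{-4/3}(\log y)^{-1/2}$. Every threshold $\tau_n=O(n^{1/2})$ gives MSE at least $n^{-1/3+o(1)}$. By Theorem 4(a), no larger non-random threshold is universally Gaussian. Ranked truncation with $k_n=(\log n)^3$ is universally Gaussian, and its MSE here is $O(n^{-1/2}(\log n)^{3/2})$.

A cruder example explains informally the form of $\tau(\cdot)$. Suppose that, besides a bounded bulk, a roughly Poisson number $N$ of terms equal $M=n^{3/4}$. They contribute $\sum_{j<N}M\wedge\tau(j)$, whose slope as a function of $N$ is $M\wedge\tau(N)$.

For small $N$ the slope must be $O(n^{1/2})$, or the Poisson jumps will dominate the bulk. For large $N$ it must be close to $M$, or the bias will be large. Between these extremes, normality calls for a slope that is nearly constant over the typical fluctuations of $N$, which are of order one on the scale of $\sqrt N$. Climbing from $n^{1/2}$ to $M$ therefore takes $\sqrt N\gg\log n$.

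## 7 Discussion

A universal Gaussian limit costs just over a factor $(\log n)^2$ in MSE, and an estimator that pays no more can be computed by sorting the sample once.

As in Ionides (2008), the limit is centered at the mean of the estimator. When $\mathrm{Var}(Y)=\infty$ the bias may exceed the standard deviation, so Theorem 2 does not in general give two-sided confidence intervals for $H$. Theorem 3 says that the loss must occur in some problem, and leaves room for a smaller loss in particular problems with regular tails. It concerns estimators based on the weighted sample, and does not cover methods that use the locations $X_i$ or analytic knowledge of $f$. We have not optimized constants, compared methods numerically, or treated dependent samples.

## A More on asymptotic normality

Throughout this appendix, $n\ge2$, $0\le\epsilon\le1$ and $a\ge4E|Y|$. Proposition 1 shows that the levels in (3) are nearly non-random. Proposition 2 deduces that $\hat H_n$ is nearly an average of independent terms.

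For $Z=Y^+$ or $Z=Y^-$, put $\lambda(t)=(n-1)P(Z>t)$ and $\theta=\sup\{t\ge0:t<\tau(\lambda(t))\}$. Then $a\le\theta<\infty$. Letting $t$ tend to $\theta$ from each side gives

$$\tau(\lambda(\theta))\le\theta\le\tau(\lambda(\theta-)).\tag{6}$$

**Proposition 1.** *Let $T=T(Z_1,\dots,Z_{n-1})$ and $\Lambda=|\log(T/\theta)|$. Then $P(\Lambda>\epsilon x)\le2e^{-x^2}$ for $x>0$, and $E(e^\Lambda-1)^2\le C\epsilon^2$.*

*Proof.* If $\epsilon=0$ then $T=\theta=a$, so let $\epsilon>0$. If $T>\theta e^{\epsilon x}$, some $t>\theta e^{\epsilon x}$ satisfies $t<\tau(N(t))\le\tau(N(\theta))$. By (6),

$$\sqrt{N(\theta)}>\sqrt{\lambda(\theta)}+x.$$

If $T<\theta e^{-\epsilon x}$, some $t<\theta e^{-\epsilon x}$ satisfies $t\ge\tau(N(t))\ge\tau(N(\theta-))$. By (6),

$$\sqrt{N(\theta-)}<\sqrt{\lambda(\theta-)}-x.$$

These counts are binomial with means $\lambda(\theta)$ and $\lambda(\theta-)$. Each event has probability at most $e^{-x^2}$ (Okamoto, 1959). Indeed, for a binomial variable with mean $\lambda$, the Chernoff exponent at $u$ is at least $u\log(u/\lambda)-u+\lambda\ge(\sqrt u-\sqrt\lambda)^2$.

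The moment bound follows because $e^\Lambda-1\le\epsilon(e^{\Lambda/\epsilon}-1)$ by convexity. □

Let $\theta_\pm$ be the two values of $\theta$, and let $\theta^*=\theta_+\vee\theta_-$. Define

$$\xi_i=(Y_i\wedge\theta_+)\vee(-\theta_-),\qquad\sigma^2=\mathrm{Var}(\xi_1),$$

$$R=n\hat H_n-\sum_j\xi_j,\qquad R_i=S_i-\sum_{j\ne i}\xi_j.$$

**Proposition 2.** *We have*

$$E[\xi_1^2;|Y_1|\ge a]\le8\sigma^2,\tag{7}$$

$$\theta^*\le3a+3\epsilon\sigma\sqrt n,\tag{8}$$

$$\mathrm{Var}(R)\le\sum_iE(R-R_i)^2\le C\epsilon^2n\sigma^2.\tag{9}$$

*Proof.* Markov's inequality gives $P(|Y|\le a/2)\ge1/2$. If $|Y_1|\ge a$ and $|Y_2|\le a/2$, then $|\xi_1-\xi_2|\ge|\xi_1|/2$. Restricting $\sigma^2=\frac12E(\xi_1-\xi_2)^2$ to this event and to the event with the indices exchanged gives (7).

If $\theta>3a$, then (6) forces $\epsilon^2\lambda(\theta-)>1$. By (7), $\theta^2\lambda(\theta-)\le8n\sigma^2$. Together these give (8).

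Since $R_i$ does not depend on $Y_i$, the first inequality in (9) is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For the second, since $T,\theta\ge a$, every $z\ge0$ satisfies

$$|z\wedge T-z\wedge\theta|\le(e^\Lambda-1)(z\wedge\theta)I\{z>a\}.\tag{10}$$

By (3), $R-R_i=(Y_i\wedge T_+^{(i)})\vee(-T_-^{(i)})-\xi_i$, and the levels $T_\pm^{(i)}$ are independent of $Y_i$. Applying (10), Proposition 1 and (7) gives $E(R-R_i)^2\le C\epsilon^2\sigma^2$. □

In particular, (9) implies

$$\big|\{n\mathrm{Var}(\hat H_n)\}^{1/2}-\sigma\big|\le C\epsilon\sigma.\tag{11}$$

*Proof of the variance bound in (5).* Both $\xi_1$ and $Y_1-\xi_1$ are nondecreasing functions of $Y_1$, so their covariance is nonnegative. Hence

$$\sigma^2\le\mathrm{Cov}(Y_1-U_1,\xi_1)+\mathrm{Cov}(U_1,\xi_1)\le2\theta^*b+\sigma\sqrt{nV}.$$

With $x=\sigma/\sqrt n$, (8) turns this into $x^2\le6b(a/n+x)+x\sqrt V$. Thus $x^2\le C(b^2+V+a^2/n^2)$, and (11) completes the proof. □

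*Proof of Theorem 2.* (a) We have $v>0$, because $Y$ is non-constant and $P(|Y|\le a/2)>0$. Truncation is 1-Lipschitz, so $\sigma^2\ge v$. For the same reason, (3) gives $\mathrm{Var}(\hat H_n)\ge v/n^2>0$.

We use the following consequence of Chen and Shao (2007, Theorem 2.1). Let $W=\sum_i\zeta_i$, where $\zeta_i$ is a centered function of $Y_i$ and $\sum_iE\zeta_i^2=1$. Let $G$ and $G_i$ be functions of the sample, with $G_i$ not depending on $Y_i$. Then

$$\sup_x|P(W+G\le x)-\Phi(x)|\le C\sum_iE|\zeta_i|^3+E|WG|+\sum_iE|\zeta_i(G-G_i)|.$$

Take

$$\zeta_i=\frac{\xi_i-E\xi_i}{\sigma\sqrt n},\qquad G=\frac{R-ER}{\sigma\sqrt n},\qquad G_i=\frac{R_i-ER}{\sigma\sqrt n},$$

so that $W+G=\sqrt n(\hat H_n-E\hat H_n)/\sigma$. The sum of third moments is at most $2\theta^*/(\sigma\sqrt n)$, which is at most $6\epsilon+6a/\sqrt{nv}$ by (8). The other two terms are at most $C\epsilon$, by (9) and the Cauchy–Schwarz inequality. Changing to the exact standard deviation costs a further $C\epsilon$, by (11) and the bound $\sup_x|\Phi(\rho x)-\Phi(x)|\le C|\rho-1|$ for $\rho>0$.

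(b) Let $\tilde\sigma^2$ be the empirical variance of the $\xi_i$. We first prove the Gaussian limit, together with $\tilde\sigma/\sigma\to1$ in probability.

Suppose $\mathrm{Var}(Y)=\infty$. Fatou's lemma gives $v=\frac12E([Y_1]_a-[Y_2]_a)^2\to\infty$, so (a) gives the Gaussian limit. By (8), $\theta^*=o(\sigma\sqrt n)$. The average $n^{-1}\sum_i(\xi_i-E\xi_i)^2$ therefore has variance at most $4(\theta^*)^2\sigma^2/n=o(\sigma^4)$. It differs from $\tilde\sigma^2$ by $O_P(\sigma^2/n)$, so $\tilde\sigma/\sigma\to1$.

Suppose $\mathrm{Var}(Y)<\infty$. Then $\xi_1\to Y_1$ in $L^2$, and (9) gives

$$n\mathrm{Var}(\hat H_n-H_n)\to0.\tag{12}$$

Both claims now follow from the central limit theorem and law of large numbers for the $Y_i$.

It remains to compare $\hat\sigma_n$ with $\tilde\sigma$. Since $\tau(j+1)\le e^\epsilon\tau(j)$, we have $T_\pm^{(1)}\le T_\pm\le e^\epsilon T_\pm^{(1)}$. Proposition 1 then shows that $T_\pm/\theta_\pm\to1$ in probability. By (10) and (7),

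$$|\hat\sigma_n-\tilde\sigma|\le o_P(1)\Big(\frac1n\sum_i\xi_i^2I\{|Y_i|>a\}\Big)^{1/2}=o_P(\sigma).$$

With (11), this proves (b).

(c) By (4), $\sqrt n\,|E\hat H_n-H|\le E[Y^2;|Y|>\sqrt n]\to0$. Combine this with (12). □

## B Lower bounds

Say that a law on $\mathbb R$ is *$\eta$-close* to $N(\mu,s^2)$, with $s>0$, if the two distribution functions differ by at most $\eta$ everywhere. Their probabilities of any interval then differ by at most $2\eta$.

The main observation is that a change of measure with bounded $\chi^2$ divergence, however large the bound, can at most double the scale of a sufficiently Gaussian statistic. Using such a change of measure to prove a cost of adaptation is in the spirit of Brown and Low (1996). Scales that vary slowly between neighboring data sets also appear in the smooth sensitivity of Nissim et al. (2007).

**Proposition 3.** *For each $\Gamma\ge1$ there are $\eta\in(0,1/16]$ and $C_\Gamma<\infty$ with the following property. Let $Q$ and $Q'$ be $\eta$-close to $N(\mu,s^2)$ and $N(\mu',s'^2)$ respectively.*

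*(a) If $Q(B)^2\le\Gamma Q'(B)$ for all Borel $B$, then $s'+|\mu'-\mu|\le C_\Gamma s$.*

*(b) If $Q'(B)^2\le\Gamma Q(B)$ for all Borel $B$, then $s'\le2s$.*

*Proof.* (a) Take $\eta\le1/(16\Gamma)$ and $B=[\mu-s,\mu+s]$. Then $Q(B)\ge1/2$, so $N(\mu',s'^2)$ gives $B$ probability at least $1/(8\Gamma)$. Bounding its density gives $s'\le8\Gamma s$. Chebyshev's inequality gives $|\mu'-\mu|\le s+s'\sqrt{8\Gamma}$.

(b) Write $\bar\Phi=1-\Phi$. Since $\bar\Phi(2x)/\bar\Phi(x)^2\to0$, we can choose $x>0$, and then $\eta<\bar\Phi(x)$, so that

$$\{2\bar\Phi(x)-2\eta\}^2>\Gamma\{2\bar\Phi(2x)+2\eta\}.$$

Let $B=\{y:|y-\mu|>2xs\}$, so that $Q(B)\le2\bar\Phi(2x)+2\eta$. Among intervals of a given length, the one centered at the mean has the largest Gaussian probability. Hence $s'>2s$ would give $Q'(B)\ge2\bar\Phi(x)-2\eta$, a contradiction. □

Our hypotheses hold only problem by problem, so we use a Baire category argument to make them locally uniform. Given $\psi:(0,\infty)\to[0,\infty]$, let $\mathcal K$ be the set of laws $P$ of a pair $(h,w)\in\{0,1\}\times[0,\infty)$ such that, with $Y=hw$,

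$$Ew\le1,\qquad P(Y>y)\le\psi(y)\quad\text{for all }y>0.$$

Give $\mathcal K$ the metric $\int(1+hw)\,d|P-P'|$. It is complete, since $Ew$ is lower semicontinuous. The mean $H(P)=EY$ is continuous. The risk $r_n(P)$, an infimum of continuous functions, is upper semicontinuous.

The laws under which $Y$ is non-constant form an open set $\mathcal K^\circ$. Each $P\in\mathcal K^\circ$ with $Ew=1$ arises from a problem: take $g$ uniform on $(0,1)$, and functions $(h,f)$ on $(0,1)$ with joint law $P$. Only these problems are used below.

The set $\{Ew=1\}$ is the intersection of the open sets $\{Ew>1-1/m\}$. It is dense, because $(1-t)P+t\delta_{(0,u)}$ is within $3t$ of $P$ and has $Ew=1$ for a suitable $u$. Baire's theorem therefore gives the following principle.

> (∗) If countably many closed sets cover the laws with $Ew=1$ in a nonempty open set $O\subset\mathcal K$, then one of them contains a nonempty open subset of $O$.

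Call $P$ a *base law* if $Y$ is bounded and $P=(1-t)P'+t\delta_{(0,0)}$ for some $P'\in\mathcal K$ and $0<t<1$. Base laws have $Ew<1$. They are dense: move the mass of $\{Y>D\}$ to $(0,0)$, with $D$ large, and then take $t$ small.

**Proposition 4.** *Suppose $\mathcal K^\circ$ is nonempty. Let $\mathcal N$ be an infinite set of sample sizes, and let each $e_n:\mathcal K\to[0,\infty)$ be upper semicontinuous. Suppose that, for each $P\in\mathcal K^\circ$ with $Ew=1$, the estimator $\check H_n$ has a Gaussian limit and has error $O_P(e_n(P))$ along $\mathcal N$. Then there is $A\ge1$ with the following property. For each $\eta>0$ there are a nonempty open $O\subset\mathcal K^\circ$ and an $n_0$ such that, for all $P\in O$ and all $n\ge n_0$ in $\mathcal N$,*

$$P\big[|\check H_n-H(P)|\le Ae_n(P)\big]\ge3/4,\tag{13}$$

$$\text{the law of }\check H_n\text{ is }\eta\text{-close to a Gaussian law}.\tag{14}$$

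*Conclusion (14) alone needs no hypothesis on the error.*

*Proof.* For fixed $n$, the law of $\check H_n$ is continuous in total variation as a function of $P$. The left side of (13) is therefore upper semicontinuous. Thus the set $F_A$ of laws satisfying (13) for all $n\ge A$ in $\mathcal N$ is closed. Applying (∗) to $F_1,F_2,\dots$ gives $A$ and a nonempty open set $O_1\subset F_A\cap\mathcal K^\circ$.

Let $\gamma_n(P)$ be the Kolmogorov distance from the law of $\check H_n$ to the family of Gaussian laws. It is continuous in $P$, and tends to zero wherever there is a Gaussian limit. Apply (∗) within $O_1$ to the closed sets $\{P:\gamma_n(P)\le\eta/2\text{ for all }n\ge m\}$. □

*Proof of necessity in Theorem 3.* Suppose that (ii) or (iii) holds and that $k_n/(\log n)^2$ is bounded on an infinite set $\mathcal N$. All limits below are along $\mathcal N$.

Under (ii), take $\psi=\infty$ and $e_n=r_n^{1/2}\log n$. Under (iii), take $\psi(y)=y^{-1-\alpha}$ and $e_n=(n^{-1}\log^2n)^\beta$. In both cases we write $\beta=\alpha/(1+\alpha)<1/2$.

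*Choice of constants.* Take $A$ from Proposition 4. Choose $L$ with $L^{2\beta}\ge4A$, so that also $L\ge4A$. Choose $K>0$ with $L/K<1/2-\beta$. Put $\Gamma=e^{18K^2}$, take $\eta$ from Proposition 3, and take $O$ from Proposition 4.

*A starting law.* There are a base law $P_0\in O$, with $Y\le D$ say, and a constant $A'$ such that for large $n$,

$$P_0\big[|\check H_n-H(P_0)|\le A'n^{-1/2}\log n\big]\ge3/4.\tag{15}$$

Under (ii), any base law in $O$ will do, by (13) and $r_n\le D^2/n$.

Under (iii), choose $D$ so that $O$ meets $\mathcal K_D=\{P\in\mathcal K:Y\le D\}$. This is a space of the same type as $\mathcal K$, with $\psi$ set to zero on $[D,\infty)$. Apply (∗) within $O\cap\mathcal K_D$ to the sets $F_{A'}$ defined with $e_n=n^{-1/2}$. This gives a nonempty relatively open set on which (15) holds. Mixing any of its members with a little $\delta_{(0,0)}$ gives $P_0$.

*A chain of perturbations.* Put

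$$\ell=\Big\lceil\frac{L\log n}K\Big\rceil,\qquad\pi_j=\frac{(Kj)^2}n,\qquad M=\pi_\ell^{-1/(1+\alpha)},\qquad\Delta=\pi_\ell M=\pi_\ell^\beta,$$

and let $P_j=(1-\pi_j)P_0+\pi_j\delta_{(1,M)}$ for $0\le j\le\ell$. Then $\Delta\to0$, $\Delta\ge n^{-\beta}$ for large $n$, and

$$H(P_\ell)-H(P_0)=(1+o(1))\Delta.\tag{16}$$

For large $n$, every $P_j$ lies in $\mathcal K$. The constraint $Ew\le1$ holds because $Ew<1$ under $P_0$ and $\Delta\to0$. Under (iii), the tail constraint holds for $y<D$ by the slack in a base law. It holds for $D\le y<M$ because $\pi_j\le M^{-1-\alpha}$, and trivially for $y\ge M$. The distance from $P_j$ to $P_0$ is at most $3\pi_\ell+\Delta$, so eventually every $P_j$ lies in $O$.

Under (iii), $e_n\le\Delta/L^{2\beta}$. Under (ii), since $\pi_\ell M^2\to\infty$,

$$r_n(P_\ell)\le\frac{D^2+\pi_\ell M^2}n\le(1+o(1))\frac{\Delta^2}{(L\log n)^2}.$$

In either case, (13) gives, for large $n$,

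$$P_\ell\big[|\check H_n-H(P_\ell)|\le\Delta/2\big]\ge3/4.\tag{17}$$

*The estimator cannot move that far.* Let $Q_j$ be the law of $\check H_n$ under $P_j$. By (14), it is $\eta$-close to some $N(\mu_j,s_j^2)$. The interval in (15) has probability at least $5/8$ under $N(\mu_0,s_0^2)$. It therefore contains $\mu_0$ and has length at least $s_0$, so

$$s_0+|\mu_0-H(P_0)|=O(n^{-1/2}\log n).$$

For large $n$ we have $M>D$ and $\pi_\ell\le1/2$. If $|i-j|=1$ and $j\ge1$, the likelihood ratio of $P_i^n$ to $P_j^n$ has second moment under $P_j^n$ equal to

$$\Big(1+\frac{(\pi_i-\pi_j)^2}{\pi_j(1-\pi_j)}\Big)^n\le\exp\Big(\frac{2K^2(2j+1)^2}{j^2}\Big)\le\Gamma.$$

The Cauchy–Schwarz inequality gives $Q_i(B)^2\le\Gamma Q_j(B)$ for all $B$, also for randomized estimators. By Proposition 3,

$$s_{j+1}+|\mu_{j+1}-\mu_j|\le C_\Gamma s_j\quad(0\le j<\ell),\qquad s_{j+1}\le2s_j\quad(1\le j<\ell).$$

Since $2^\ell\le2n^{L/K}$, it follows that

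$$s_\ell+|\mu_\ell-H(P_0)|=O(n^{L/K-1/2}\log n)=o(\Delta).$$

Under $P_\ell$, the estimator lies in $[\mu_\ell-s_\ell,\mu_\ell+s_\ell]$, and hence within $o(\Delta)$ of $H(P_0)$, with probability at least $1/2$. This contradicts (16) and (17). □

*Proof of Theorem 4.* Take $\psi=\infty$ and $\eta=1/20$. Suppose a sequence of laws gives mass at least $1/(2e)-o(1)$ to each of two intervals, one shrinking to $0$ and the other to $1$. These laws cannot all be $\eta$-close to Gaussian laws. Otherwise the Gaussian laws would give both intervals mass bounded away from zero, and their means would tend to both $0$ and $1$.

In each part we assume the claim fails, take a base law $P_0$ in the set $O$ of Proposition 4, and construct such a sequence.

(a) For indicator $h$ we have $H_n'=H_n''$. Pass to a subsequence with $\tau_n/\sqrt n\to\infty$, and put $M=\tau_n\wedge n^{3/4}$. The laws $(1-1/n)P_0+n^{-1}\delta_{(1,M)}$ eventually lie in $O$. Under them, no term $Y_i$ is truncated, and $n\{H_n''-H(P_0)\}/M$ converges in law to Poisson(1). This contradicts (14).

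(b) Take $e_n=n^\delta r_n^{1/2}$, $M=n^{2/3}$ and $\lambda=n^{1/3}/\log n$. For $q\in\{0,1/\lambda,1\}$, the laws

$$P^{(q)}=(1-\lambda/n)P_0+(\lambda/n)\{q\delta_{(1,M)}+(1-q)\delta_{(0,M)}\}$$

eventually lie in $O$. Couple the three samples so that they share all weights and all draws from $P_0$, and let $J$ index the remaining draws. Then

$$\check H_n^{(q)}=\check H_n^{(0)}+\frac1n\sum_{i\in J}B_iw_i',$$

where the $B_i$ are independent Bernoulli($q$) variables, independent of the shared data.

We have $e_n(P^{(0)})=O(n^{\delta-1/2})=o(M/n)$ and $e_n(P^{(1)})=O(n^\delta\sqrt\lambda M/n)=o(\lambda M/n)$. Also $H(P^{(1)})-H(P^{(0)})=\lambda M/n$. Apply (13) at $q=0$ and $q=1$, and Chebyshev's inequality to $|J|$. On an event of probability at least $1/2-o(1)$, determined by the shared data,

$$\check H_n^{(0)}=H(P^{(0)})+o(M/n),\qquad|J|=(1+o(1))\lambda,\qquad\sum_{i\in J}(M-w_i')=o(\lambda M).$$

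Now take $q=1/\lambda$. The differences $M-w_i'$ are nonnegative, so on this event Markov's inequality gives

$$\frac nM\big\{\check H_n^{(q)}-H(P^{(0)})\big\}=\sum_{i\in J}B_i+o_P(1).$$

Conditionally on the event, the right side tends in law to Poisson(1). This again contradicts (14). □

## C Self-normalized weights

Suppose $g>0$ wherever $f>0$, and only $\tilde w_i=cw_i$ is available, with $c>0$ unknown. Let $\Psi_n(u)$ be the statistic (1), with tuning (2), computed from the terms $Y_i(u)=(h(X_i)-u)\tilde w_i$. Define $\tilde H_n$ to be the zero of $\Psi_n$ when there is exactly one, and $0$ otherwise.

**Proposition 5.** *Suppose $E_f|h|<\infty$ and $h$ is not $f$-almost everywhere constant. Then $\tilde H_n$ has a Gaussian limit after non-random centering and scaling. Its error is $O_P\big((k_nr_n)^{1/2}\big)$, where $r_n$ is the oracle risk for the terms $(h(X_i)-H)w_i$.*

*Proof.* By (3), $n\hat H_n$ is nondecreasing and 1-Lipschitz in each term, with slope one on $[-a,a]$. Thus $\Psi_n$ is continuous and nonincreasing. For $u<u'$ in $[H-1,H+1]$, changing one term at a time gives

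$$\frac1n\sum_i\tilde w_iI\big\{(|h(X_i)-H|+1)\tilde w_i\le\sqrt n\big\}\le\frac{\Psi_n(u)-\Psi_n(u')}{u'-u}\le\frac1n\sum_i\tilde w_i.$$

Both bounds tend to $c$ in mean, and $\Psi_n(H)\to0$ in mean by (4). Hence $E\Psi_n$ has a zero $u_n\to H$. With probability tending to one, $\Psi_n$ has a unique zero, which lies in $(H-1,H+1)$. For both $u=H$ and $u=u_n$,

$$\tilde H_n-u=\frac{\Psi_n(u)}{c+o_P(1)}.$$

Taking $u=H$ gives the error bound by Theorem 1. It also gives the Gaussian limit when $\mathrm{Var}(Y(H))<\infty$, by Theorem 2(c).

If $\mathrm{Var}(Y(H))=\infty$, take $u=u_n$. Then $E|Y(u_n)|$ is bounded, and $\mathrm{Var}([Y(u_n)]_{\sqrt n})\to\infty$ by Fatou's lemma. Theorem 2(a) shows that the centered variable $\Psi_n(u_n)$, divided by its standard deviation, tends in law to $N(0,1)$. Slutsky's lemma completes the proof. □
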